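# Local Inference in Additive Models under Sharp Sparsity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models describe a nonlinear exposure effect while adjusting for many covariates. We study inference for $f_1'(x_0)$ in the model $y=f_1(X)+f_2(Z)+\epsilon$, where $X$ follows a $k$-sparse linear regression on $Z\in\mathbb R^p$. Guo and Zhang obtained the oracle normal limit when $f_2$ is estimated consistently and the product of two estimation errors is small. We replace their product condition by a weaker one, which is also necessary when $k\le p^\nu$ for some $\nu<1/2$. At the usual bandwidth, $k\log p\ll n^{4/5}$ suffices for valid confidence intervals of the oracle order, even if $f_2$ has no structure and is not estimated. Any consistent estimator of $f_2$ then gives the oracle variance. In the additive model with $s$ active components and Gaussian covariates, the sharp condition is $\min(k,s)\log p\ll n^{4/5}$. It does not involve the smoothness of the nuisance components.

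*Keywords:* High dimension; Derivative; Bias correction; Minimax rate; Hermite expansion.

# 1 Introduction

Additive models allow the effect of an exposure to vary with its level, without the cost of a fully nonparametric regression. We observe i.i.d. data from

$$y_i=f_1(X_i)+f_2(Z_i)+\epsilon_i,\qquad 1\le i\le n, \tag{1}$$

where $X_i\in\mathbb R$ is the variable of interest and $Z_i\in\mathbb R^p$ holds the nuisance variables. The target is $\theta=f_1'(x_0)$. It measures the effect of a small change in exposure at the level $x_0$, and it vanishes if $x_0$ is a local extremum of $f_1$.

An oracle who knows $f_2$ can apply the local linear estimator with bandwidth $h$ to $y_i-f_2(Z_i)$. Its standard deviation has order

$$v_n=(nh^3)^{-1/2},$$

which is $n^{-1/5}$ at the usual bandwidth $h\asymp n^{-1/5}$. We ask exactly when the oracle can be matched. Following Guo and Zhang [17], we assume

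$$X_i=Z_i^\top\gamma+\delta_i,\qquad \delta_i\text{ independent of }Z_i. \tag{2}$$

## 1.1 Results and Contributions

Let $\gamma$ have at most $k$ nonzero entries, and let $\eta$ bound the $L_2$ error of an initial estimator $\hat f_2$. Put

$$\lambda=\sqrt{\log(p\vee n)/n},\qquad r=\sqrt k\,\lambda .$$

Suppose that the density of $X$ at $x_0$ is of constant order. The main result of [17] (Theorem 2 and Corollary 1) gives the oracle limit for their decorrelated local linear estimator when $\delta$ is Gaussian and

$$\eta=o(1),\qquad r\eta=o(v_n). \tag{3}$$

We construct an estimator that is asymptotically normal at the rate $v_n$ when $\eta$ is bounded and

$$r\,(r\wedge\eta)=o(v_n). \tag{4}$$

The density of $\delta$ may be unknown, and one may take $\hat f_2=0$. The variance is that of the oracle whenever $\hat f_2$ is consistent, however slowly.

Suppose next that $f_2$ is a sum of $s$ univariate functions and that the covariates are Gaussian. Given a consistent sparse additive initial estimator, we obtain the oracle limit at $h\asymp n^{-1/5}$ under

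$$(k\wedge s)\log(p\vee n)=o(n^{4/5}). \tag{5}$$

For components of smoothness $m$, we supply such an initial estimator whenever $s\ll n^{2m/(2m+1)}$ and $s\lambda^2\to0$. The table compares the conditions for $h\asymp n^{-1/5}$ and $p\ge n$.

| Nuisance function | Guo and Zhang [17] | This paper |
|---|---|---|
| Estimated with error $\eta\to0$ | $\eta^2k\log p\ll n^{3/5}$ | the same, or $k\log p\ll n^{4/5}$ |
| Not estimated | not covered | $k\log p\ll n^{4/5}$ |
| Sparse additive, Gaussian design | $ks\ll n^{3/5+2m/(2m+1)}$ and $k\ll n$, up to logarithms | $(k\wedge s)\log p\ll n^{4/5}$ |

Our contributions are the following.

1. In the general model, we prove that (4) is sufficient (Theorem 2) and, for $p\geq n$ and $k\le p^\nu$ with $\nu<1/2$, necessary (Theorem 4). In that regime the minimax rate is $n^{-1/5}+r(r\wedge\eta)$.
2. In the sparse additive model with Gaussian covariates, we reduce the nuisance error to $s\lambda^2+n^{-1/4}$, using neither sparsity of $\gamma$ nor smoothness of the components (Theorem 5). This leads to the sharp condition (5). If $m<2$ and $p$ is polynomial in $n$, the range of $s$ needed for consistency already implies (5).

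## 1.2 Literature Review and Comparison

The closest work is [17], from which we take the problem, model (2) and the data swapping device. Its journal version [15] develops the decorrelated estimator further. To our knowledge that version already allows an unknown law for $\delta$, so we claim no novelty for this feature alone. Our theorem and equation references are to the 2019 version. Other inference methods for high-dimensional additive models [1, 12, 21, 22] combine sparsity of the outcome model with structural conditions on the dependence between $X$ and $Z$.

Much more is known when $f_1$ is linear. Debiasing was introduced in [20, 29], and Cai and Guo [7] proved the corresponding lower bound. Bradic, Fan and Zhu [6] showed that sparsity of $\gamma$ alone gives the remainder $r^2$. Gu, Yin, Cai and Fan [14], Gu [13], and Hu and Simchi-Levi [19] determined the optimal remainder in the partial linear model with general learners. The quantity $r(r\wedge\eta)$ is a special case of their rate.

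We show that this remainder is still attainable when $f_1$ is nonparametric. The difficulty is that the weights of a derivative estimator have $L_2$ norm of order $h^{-3/2}$, and calibrating them directly inflates the remainder. We calibrate a separate set of weights that does not depend on $h$. Our Theorem 5 is of a different kind from the bounds in [13, 14], since it has no term for the approximation error of the outcome class.

Several ingredients are borrowed. Estimating the direction of the bias on an independent subsample follows [6, 13, 28]. Our projection direction is Blackwell's approachability strategy [5] with an exponential potential [8]; online learning is used to compute debiasing weights in [10]. The Hermite analysis of additive functions follows [16], and correlation thresholding follows [2]. The lower bound adapts the Gaussian mixture argument of [6, 7].

## 1.3 Paper Organization and Notations

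Section 2 defines the estimator and Section 3 gives its theory. Section 4 contains the lower bound, Section 5 treats the sparse additive model, and Section 6 concludes. Section 7 proves the main bound on the nuisance error. The other proofs are in Appendix A.

**Notations.** The distribution of the data may change with $n$. We fix constants $M\ge2$ and $\tau\in(0,2]$, and a tuning constant $A$ that is sufficiently large in terms of $M$. Generic constants $c,C$ depend only on these. We write $\|\cdot\|_q$ for vector norms, $\|\cdot\|_{L_q}$ for moment norms, and $\|\cdot\|_{\psi_1},\|\cdot\|_{\psi_2}$ for the sub-exponential and sub-Gaussian norms. The densities of $\delta$ and $X$ are $\varphi$ and $\pi$. We put $I=[x_0-1/M,x_0+1/M]$ and

$$\Omega(h)=\sup_{|x-x_0|\le h}|f_1''(x)-f_1''(x_0)|.$$

"With high probability" means with probability tending to one. The Lasso minimizes half the mean squared residual plus $A\lambda$ times the $\ell_1$ norm.

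# 2 Inference in Additive Models

Take $n$ even, and split the sample into a training half and an evaluation half. The training half produces $\hat f_2$ and the Lasso estimator $\hat\gamma$ for (2). Until the halves are swapped in Section 2.3, expectations are conditional on the training half.

## 2.1 Local Linear Estimator and Its Nuisance Error

For a trimming level $T$, set

$$U=Z^\top\gamma,\quad \hat U=Z^\top\hat\gamma,\quad \chi=\mathbf 1(|\hat U|\le T),\quad \Delta=f_2-\hat f_2,\quad R=y-\hat f_2(Z).$$

By (2), $\mathbf E(R\mid X=x,\chi=1)=f_1(x)+B(x)$, where

$$\pi_T(x)=\mathbf E[\chi\,\varphi(x-U)],\qquad B(x)=\frac{\mathbf E[\chi\,\Delta(Z)\varphi(x-U)]}{\pi_T(x)}. \tag{6}$$

Let $\mathcal L$ consist of the evaluation indices with $\chi_i=1$ and $|X_i-x_0|\le h$. Let $\bar X$ and $\bar R$ be averages over $\mathcal L$. The local linear estimator [11] is

$$\tilde\theta=\sum_{i\in\mathcal L}w_iR_i,\qquad w_i=\frac{X_i-\bar X}{\sum_{j\in\mathcal L}(X_j-\bar X)^2}. \tag{7}$$

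It estimates $\theta+b$, where $b=B'(x_0)$ is the nuisance error. The function $B$ is as smooth as $\varphi$, however rough $\Delta$ is. We use this to estimate $b$ separately.

## 2.2 Estimation of the Nuisance Error

Write $\pi_0=\pi_T(x_0)$ and $\pi_1=\pi_T'(x_0)$, and define

$$a(u)=\frac{\varphi'(x_0-u)}{\pi_0}-\frac{\pi_1\varphi(x_0-u)}{\pi_0^2},\qquad \omega(x,u)=\frac{\mathbf 1(x\in I)\,a(u)}{|I|\,\varphi(x-u)},\qquad \omega_1=\frac{\partial\omega}{\partial u}. \tag{8}$$

Then $\mathbf E[\chi a(U)]=0$ and $\mathbf E[\chi a(U)\Delta(Z)]=b$. For every bounded function $g$ on $I$,

$$\mathbf E[\omega(X,U)\{R-g(X)\}\mid Z]=a(U)\Big\{\Delta(Z)+\frac1{|I|}\int_I(f_1-g)\Big\}.$$

Consequently

$$b=\mathbf E[\chi\,\omega(X,U)\{R-g(X)\}]. \tag{9}$$

These weights do not involve $h$. Replacing $U$ by $\hat U$ causes a first-order error of the form $\xi^\top(\gamma-\hat\gamma)$, which we remove with a projection direction.

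**Projection direction.** Given vectors $F_1,\dots,F_N$ and a unit vector $\xi$, start from $S_0=0$ and compute

$$z_t=\sinh(\lambda S_{t-1}),\qquad u_t=-M^2\frac{z_t}{\|z_t\|_2},\qquad S_t=S_{t-1}+[F_tF_t^\top u_t-\xi]_{1/\lambda}. \tag{10}$$

Here $\sinh$ acts coordinatewise, $[\cdot]_{1/\lambda}$ clips each coordinate to $[-1/\lambda,1/\lambda]$, and $u_t=0$ if $z_t=0$. The direction for $\xi$ is $\hat u=N^{-1}\sum_tu_t$. For general $\xi$, apply this to $\xi/\|\xi\|_2$ and multiply by $\|\xi\|_2$. For $\xi=0$, take $\hat u=0$.

Divide the evaluation half into four nearly equal parts $\mathcal J_1,\dots,\mathcal J_4$, and let $\operatorname{ave}_j$ denote the average over $\mathcal J_j$.

**Step 1.** Let $K$ be a symmetric, compactly supported $C^2$ probability density, and let $h_1=n^{-1/7}$. Estimate $\varphi^{(j)}$ for $j=0,1,2$ and $\pi_j$ for $j=0,1$ by

$$\hat\varphi_j(t)=\operatorname{ave}_1\frac{K^{(j)}\{(t-X+\hat U)/h_1\}}{h_1^{j+1}},\qquad \hat\pi_j=\operatorname{ave}_1\frac{\chi K^{(j)}\{(x_0-X)/h_1\}}{h_1^{j+1}}.$$

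Clip $\hat\varphi_0$ and $\hat\pi_0$ to $[\frac12e^{-M\{1+(T+2M)^2\}},M]$, and clip the others to $[-M,M]$. Substitute them in the formulas for $\omega$ and $\omega_1$ to get $\hat\omega$ and $\hat\omega_1$.

Also divide $I$ into $\lceil n^{1/3}\rceil$ equal bins. Let $\tilde f_1$ be the binwise average of $R$ over $\mathcal J_1$, clipped to $[-M,M]$ and equal to zero on empty bins and outside $I$. Put $\tilde R=R-\tilde f_1(X)$.

**Step 2.** Let $G=\chi\,\hat\omega_1(X,\hat U)\tilde R$. Divide $\mathcal J_2$ into $\lceil16\log(p\vee n)\rceil$ nearly equal blocks, and take the coordinatewise median of the block averages of $GZ$ (see [23]). Soft-threshold the result at $e^{AT^2}\lambda$ to obtain $\hat\xi$.

**Step 3.** Compute the direction $\hat u$ for $\hat\xi$ from the vectors $Z_i$, $i\in\mathcal J_3$.

**Step 4.** Set

$$\hat b=\operatorname{ave}_2\{\chi\,\hat\omega(X,\hat U)\tilde R\}+\operatorname{ave}_4\{\hat u^\top Z\,(X-\hat U)\}. \tag{11}$$

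## 2.3 Point and Interval Estimators

Repeat the construction with the halves swapped, and define

$$\hat\theta=\frac12\sum_{\text{halves}}(\tilde\theta-\hat b),\qquad \hat V=\frac14\sum_{\text{halves}}\ \sum_{i\in\mathcal L}w_i^2(R_i-\bar R)^2. \tag{12}$$

The confidence interval is $\hat\theta\pm z_{\alpha/2}\hat V^{1/2}$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. We reject $H_0:f_1'(x_0)=0$ if this interval excludes zero.

# 3 Theory for Additive Models

## 3.1 Conditions and Estimation Accuracy

**(C1)** $\mathbf E(\epsilon\mid X,Z)=0$, $\mathbf E(\epsilon^2\mid X,Z)\ge1/M$ and $\mathbf E(|\epsilon|^{2+\tau}\mid X,Z)\le M$. Also $|x_0|\le M$, and $f_1$ is twice differentiable on $I$ with $|f_1|,|f_1'|,|f_1''|\le M$ there.

**(C2)** $nh\to\infty$, $nh^7\to0$ and $\log p=o(n^{1/6})$.

**(C3)** Model (2) holds with $\|\gamma\|_2\le M$. The vector $Z$ is centered, $\|u^\top Z\|_{\psi_2}\le M\|u\|_2$ for all $u$, and $\Sigma=\mathbf EZZ^\top$ has smallest eigenvalue at least $1/M$. Further, $\mathbf E\delta=0$, $\mathbf E\delta^4\le M$, $\sup|\varphi^{(j)}|\le M$ for $0\le j\le3$, and $\varphi(t)\ge e^{-M(1+t^2)}$.

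**(C4)** With high probability $\|\Delta(Z)\|_{L_2}\le\eta$ for both halves, where $0<\eta\le M$.

**(C5)** $\|\gamma\|_0\le k$, with $k\ge1$ and $r\to0$.

Condition (C3) covers Gaussian and logistic errors. Condition (C4) requires neither structure of $f_2$ nor consistency of $\hat f_2$. For the limiting distribution we add one condition.

**(C6)** $h\Omega(h)=o(v_n)$. There is a deterministic $\bar f_2$ such that $\|f_2-\bar f_2\|_{L_{2+\tau}}\le M$ and $\|\hat f_2-\bar f_2\|_{L_2}=o_p(1)$ for both halves.

The first part holds if $f_1$ is fixed, $f_1''$ is continuous at $x_0$ and $nh^5=O(1)$, as in [17]. The second holds with $\bar f_2=f_2$ for every consistent estimator. It also holds with $\hat f_2=\bar f_2=0$ if $\|f_2\|_{L_{2+\tau}}\le M$.

The first lemma controls the Lasso and the projection direction. Its first part is standard [3, 24]. Section 5 needs it for errors that are only uncorrelated with the regressors, so we include a proof.

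**Lemma 1.** *Let $(F_t,Y_t)$, $t\le N\asymp n$, be i.i.d. Suppose that $F$ is centered with dimension at most $2p+2$, that $\|u^\top F\|_{\psi_1}\le C\|u\|_2$ for all $u$, and that $\Gamma=\mathbf EFF^\top$ has smallest eigenvalue at least $M^{-2}$. Let $\log p=o(n^{1/6})$.*

*(i) Suppose $Y=\beta^\top F+e$, where $\mathbf EFe=0$, $\|e\|_{L_4}\le C$, $\|\beta\|_0\le s_0$ and $s_0\lambda^2\to0$. With high probability the Lasso satisfies*

$$\|\hat\beta-\beta\|_2\le C\sqrt{s_0}\,\lambda,\qquad \|\hat\beta-\beta\|_1\le Cs_0\lambda .$$

*(ii) For every fixed $\xi$, the direction (10) satisfies*

$$\|\hat u\|_2\le M^2\|\xi\|_2,\qquad \mathbf E\|\Gamma\hat u-\xi\|_\infty\le C\lambda\|\xi\|_2 .$$

## 3.2 Error Decomposition

Under (C2)–(C5), the training half satisfies with high probability

$$\|\Delta\|_{L_2}\le\eta,\qquad \|\hat\gamma-\gamma\|_2\le Cr,\qquad \|\hat\gamma-\gamma\|_1\le Ck\lambda. \tag{13}$$

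We work on this event. Chebyshev's inequality gives $\mathbf P(|U|\vee|\hat U|>T)\le C/T^2$. Fix $T_0\ge1$ for which this bound is at most $1/2$. For $T_0\le T\le\infty$, $x\in I$, $0\le j\le3$ and any function $g\ge0$, (C3), (6) and Bayes' formula give

$$\pi_T(x)\ge c,\quad |\pi_T^{(j)}(x)|\le M,\quad |B^{(j)}(x)|\le C\eta,\quad \mathbf E\{g(Z)\mid X=x\}\le C\,\mathbf Eg(Z). \tag{14}$$

For each half, the error is $(\tilde\theta-\theta-b)-(\hat b-b)$. The first term contains the stochastic and approximation errors. To describe it, put $\bar\Delta=f_2-\bar f_2$ and

$$\kappa(x)=\frac{3(x-x_0)\mathbf 1(|x-x_0|\le h)}{2h^3\pi(x_0)},\qquad e=\epsilon+\bar\Delta(Z)-\mathbf E\{\bar\Delta(Z)\mid X\}.$$

**Lemma 2.** *Assume (C1)–(C4) and $T_0\le T\le\infty$. If $T<\infty$, assume also (C5).*

*(i) We have $\tilde\theta-\theta-b=O_p\{v_n+h\Omega(h)\}$.*

*(ii) If (C6) holds and $T\to\infty$ or $T=\infty$, then, with sums over the evaluation half,*

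$$\tilde\theta-\theta-b=\frac2n\sum_i\kappa(X_i)e_i+o_p(v_n),$$

$$\sum_i\Big\{\mathbf 1(i\in\mathcal L)\,w_i(R_i-\bar R)-\frac2n\kappa(X_i)e_i\Big\}^2=o_p(v_n^2).$$

## 3.3 Analysis of Nuisance Error

The following bound replaces the product bound of [17].

**Theorem 1.** *Under (C1)–(C5), for every sequence $T\in[T_0,\infty)$,*

$$\hat b-b=O_p\Big(e^{CT^2}\big\{r(r\wedge\eta)+n^{-2/7}\big\}\Big).$$

For a given $T$, the estimator uses neither $k$ nor $\eta$. It attains the smaller of $r^2$ and $r\eta$ automatically.

## 3.4 Properties of Proposed Estimators

Let $\varrho_n=\{r(r\wedge\eta)+n^{-2/7}\}/v_n$. Under (C2), condition (4) is equivalent to $\varrho_n\to0$.

**Theorem 2.** *Assume (C1)–(C6) and (4). Let $T\to\infty$ with $T^2=o\{\log(1/\varrho_n)\}$. Then*

$$\hat\theta-\theta=\frac1n\sum_{i=1}^n\kappa(X_i)e_i+o_p(v_n),\qquad \frac{\hat\theta-\theta}{\sqrt V}\xrightarrow{d}N(0,1),\qquad \frac{\hat V}V\xrightarrow{p}1, \tag{15}$$

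*where $V=\mathbf E\{\kappa^2(X)e^2\}/n\asymp v_n^2$. If $\hat f_2$ is consistent in $L_2$, this holds with $e=\epsilon$. If in addition $\mathbf E(\epsilon^2\mid X)=\sigma_\epsilon^2$, then*

$$V=\{1+o(1)\}\frac{3\sigma_\epsilon^2}{2nh^3\pi(x_0)}.$$

The last expression is the oracle variance, which is also the variance in [17]. The choice $T=(\log n)^{1/4}$ works whenever $\varrho_n$ decreases polynomially. By (15), the confidence interval has coverage tending to $1-\alpha$ and length $\{2+o_p(1)\}z_{\alpha/2}\sqrt V$. The associated test has asymptotic size $\alpha$.

Without (4), a fixed trimming level gives the following rate.

**Theorem 3.** *Assume (C1)–(C5), let $T\ge T_0$ be fixed, and let $h\asymp n^{-1/5}$. Then*

$$\hat\theta-\theta=O_p\{n^{-1/5}+r(r\wedge\eta)\}.$$

These results hold along every sequence of distributions satisfying the conditions, and hence uniformly.

# 4 Necessity of the Accuracy Condition

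Let $\mathcal G(k,\eta)$ be the following family of Gaussian linear models. The variables $Z,\delta,\epsilon$ are independent and centered Gaussian. The vector $Z$ has identity covariance, and $\delta,\epsilon$ have variances in $[1/2,1]$. The functions are $f_1(x)=\theta x$ and $f_2(z)=z^\top\beta$, with

$$|\theta|\le\tfrac12,\qquad \|\gamma\|_2\le\tfrac12,\qquad \|\beta\|_2\le\eta,\qquad \|\gamma\|_0\vee\|\beta\|_0\le k.$$

For large $M$, these models satisfy (C1), (C3) and (C4) with $\hat f_2=0$. Adding a known function of $Z$ to $y$ covers any other externally supplied $\hat f_2$.

**Theorem 4.** *Suppose $p\ge n$, $r\to0$ and $k\le p^\nu$ for a fixed $\nu<1/2$. There is $c_\nu>0$ such that the following hold.*

*(i) Every estimator $\check\theta$ satisfies*

$$\sup_{\mathcal G(k,\eta)}\mathbf P\{|\check\theta-\theta|\ge c_\nu r(r\wedge\eta)\}\ge\tfrac12-o(1).$$

*(ii) Suppose an interval has coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal G(k,\eta)$. Under some member of the family, its length is at least $c_\nu r(r\wedge\eta)$ with probability at least $1-2\alpha-o(1)$.*

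*(iii) Suppose some estimator satisfies $(\check\theta-\theta)/\sqrt V\xrightarrow{d}N(0,1)$ uniformly over $\mathcal G(k,\eta)$, where $V\le Cv_n^2$ may depend on the distribution. Then (4) holds.*

The term $n^{-1/5}$ is unavoidable under (C1) even when $f_2$ is known [26]. In this regime, therefore, Theorem 3 gives the minimax rate, and condition (4) in Theorem 2 cannot be weakened.

# 5 Inference in High-dimensional Sparse Additive Model

Theorem 2 gives the part of (5) that concerns $k$. We now prove the part that concerns $s$, for an arbitrary, possibly dense, $\gamma$.

## 5.1 Statistical Modeling

Write $W=(W_0,\dots,W_p)^\top=(X,Z^\top)^\top$, and let $s\ge1$.

**(E1)** $W$ is a centered Gaussian vector whose unknown covariance matrix has eigenvalues in $[1/M,M]$.

**(E2)** $\|\epsilon\|_{L_4}\le M$ and $\|f_1(X)\|_{L_4}\le M$. With high probability, for both halves, $\|\Delta\|_{L_4}\le M$ and $\Delta(Z)=\sum_{j\ge1}\Delta_j(W_j)$. The components $\Delta_j$ are square integrable, and at most $2s$ of them are nonconstant.

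After enlarging $M$, these imply (C3) and (C4). No smoothness is imposed on the $\Delta_j$.

Let $\sigma_j^2=\operatorname{Var}W_j$, let $\rho_{jj'}$ be the correlations, and set $\Psi_l=(\rho_{jj'}^l)_{j,j'}$ for $l\ge1$. The eigenvalues of $\Psi_1$ lie in $[M^{-2},M^2]$. By the Schur product theorem, so do those of every $\Psi_l$. The Hermite polynomials $H_l$, orthonormal under $N(0,1)$, satisfy

$$\mathbf E\{H_l(W_j/\sigma_j)\mid W_{j'}\}=\rho_{jj'}^lH_l(W_{j'}/\sigma_{j'}). \tag{16}$$

Expanding square integrable functions $g_j$ in this basis gives, as in [16],

$$M^{-2}\sum_j\operatorname{Var}g_j(W_j)\le\operatorname{Var}\sum_jg_j(W_j)\le M^2\sum_j\operatorname{Var}g_j(W_j). \tag{17}$$

## 5.2 Estimation of the Nuisance Error

Take $T=\infty$, so that $\hat\gamma$ is not needed. By (16), the additive model separates into one linear model for each Hermite degree. For $l\ge3$, the matrix $\Psi_l$ can be estimated in operator norm at the rate $\lambda$, although $\Psi_1$ may be dense. Sparsity is needed only in degrees one and two.

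Let $\iota=(1,0,\dots,0)^\top$. Put $q_1=q_2=\iota$ and $q_l=\iota-\Psi_l^{-1}\iota$ for $l\ge3$, and define

$$\alpha_l=\frac{H_l'(x_0/\sigma_0)}{\sigma_0},\qquad Q=\sum_{l\ge1}\alpha_l\sum_{j=0}^pq_{lj}H_l(W_j/\sigma_j). \tag{18}$$

Let $F=(W_j,W_j^2)_{0\le j\le p}$, and let $\beta$ be the slope vector of the population least squares projection of $R$ on $(1,F)$. With $\xi_0=(1,2x_0,0,\dots,0)^\top$, we prove in Appendix A.5 that

$$b=\operatorname{Cov}(R,Q)-\xi_0^\top\beta. \tag{19}$$

On $\mathcal J_1$, compute the sample variances and correlations, and set to zero all correlations of absolute value at most $A\lambda$. Substitute these in (18), keeping the degrees $l\le L=\lceil\log^2n\rceil$, to obtain $\hat Q$. Take $\hat Q=0$ if a required inverse does not exist.

Within each of the other three parts, arrange the observations in disjoint pairs $(i,i')$. For any variable $Y$, write $Y^\circ=(Y_i-Y_{i'})/\sqrt2$. Compute the Lasso $\hat\beta$ of $R^\circ$ on $F^\circ$ using $\mathcal J_2$. Compute the direction $\hat u$ for $\xi_0$ from the vectors $F^\circ$ in $\mathcal J_3$. Averaging over the pairs in $\mathcal J_4$, set

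$$\check b=\operatorname{ave}_4\big\{R^\circ\hat Q^\circ-\hat u^\top F^\circ(R^\circ-\hat\beta^\top F^\circ)\big\}-\xi_0^\top\hat\beta. \tag{20}$$

**Theorem 5.** *Assume (C1), (C2), (E1), (E2) and $s\lambda^2\to0$. Then*

$$\check b-b=O_p(s\lambda^2+n^{-1/4}).$$

## 5.3 Initial Estimator Construction

The initial estimator in [17] is analyzed under their condition (40). For $m=2$ and $\log p\asymp\log n$, that condition forces $s\ll n^{3/10}$. We need only consistency, which holds in a wider range.

**(E3)** $y=\mu+\sum_{j\in\{0\}\cup\mathcal S}g_j(W_j)+\epsilon$, where $|\mathcal S|\le s$, and $f_1=g_0-\mathbf Eg_0(X)$. Given $W$, the error is centered and has sub-Gaussian norm at most $M$. Each $g_j$ belongs to a known class $\mathcal F_j$ of functions bounded by $M$. For a fixed $m>0$ and all $t\in(0,1]$, the class $\mathcal F_j$ has a supremum-norm $t$-net of log-cardinality at most $Mt^{-1/m}$.

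By [4], this includes bounded Sobolev balls of order $m\ge1$ composed with known maps into $[0,1]$, the type of class used in [17].

**Lemma 3.** *Assume (E1), (E3) and*

$$s=o(n^{2m/(2m+1)}),\qquad s\lambda^2\to0. \tag{21}$$

*There is an estimator with $\|\hat f_2-f_2\|_{L_2}=o_p(1)$ for which (E2) holds, after enlarging $M$.*

For $s\le p^\nu$ and $p\ge n$, (21) says exactly that the usual minimax prediction rate [25] tends to zero.

## 5.4 Inference and the Sharp Sparsity Condition

Let $k$ and $s$ be known upper bounds, where $k=p$ is allowed. If $k\le s$, use the estimator of Theorem 2. Otherwise use (12) with $T=\infty$ and $\check b$ in place of $\hat b$.

**Theorem 6.** *Assume (C1), (C2), (E1), $\|\gamma\|_0\le k$, $h\asymp n^{-1/5}$ and $\Omega(h)\to0$. Let $\hat f_2$ be consistent in $L_2$ and satisfy (E2); such an estimator exists under (E3) and (21).*

*(i) Under (5), the conclusions (15) hold with $e=\epsilon$.*

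*(ii) Suppose $p\ge n^{c_0}$ for some $c_0>8/5$ and (5) fails. Then no estimator has this normal limit along every sequence of models satisfying the assumptions, provided $M$ is large enough.*

Up to logarithms, the product condition in [17] implies $ks\ll n^{8/5}$ for every $m$, and hence implies (5). For $m=2$, Theorem 6 permits $s\log p\ll n^{4/5}$ together with a fully dense $\gamma$.

# 6 Conclusion and Discussion

Oracle inference for $f_1'(x_0)$ does not require a small product of nuisance errors. In the general model the exact condition is (4). In the sparse additive model with Gaussian covariates it is (5), so one sufficiently sparse regression is enough once $f_2$ is estimated consistently.

Some restrictions remain. We keep $\pi(x_0)$ bounded below and assume $\log p=o(n^{1/6})$, whereas the general theorem of [17] allows a vanishing density. Our tuning uses the bound $M$. Theorem 5 uses joint Gaussianity; for the pairwise Gaussian designs of [17], Theorem 2 still applies. The estimator in Lemma 3 is an exhaustive search, although both corrections run in polynomial time given $\hat f_2$. Finally, we do not claim sharpness when $p$ is smaller than the square of the relevant sparsity.

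# 7 Analysis of Nuisance Error: Proof of Theorem 1

Condition on a training half satisfying (13). Put

$$d=\gamma-\hat\gamma,\qquad \zeta=r+n^{-1/7},\qquad \bar\eta=\eta+n^{-1/3}.$$

The symbol $\Lambda$ denotes $e^{CT^2}$, where $C$ may change between occurrences. By (C3), $\mathbf EZ^\top d=0$ and $\|Z^\top d\|_{L_4}\le Cr$.

**Accuracy of Step 1.** The residual $X-\hat U$ has density $\tilde\varphi(t)=\mathbf E\varphi(t-Z^\top d)$, whose first three derivatives are bounded by $M$. Since $Z^\top d$ is centered, Taylor's theorem gives

$$\sup|\tilde\varphi^{(j)}-\varphi^{(j)}|\le Cr^2\quad(j=0,1),\qquad \sup|\tilde\varphi''-\varphi''|\le Cr.$$

As estimators of the derivatives of $\tilde\varphi$ and $\pi_T$, the kernel estimators have bias $O(h_1^2)$ for $j=0,1$ and $O(h_1)$ for $j=2$. Their variances are $O(n^{-1}h_1^{-2j-1})$. Hence $\hat\varphi_0,\hat\varphi_1,\hat\pi_0,\hat\pi_1$ have root mean squared error at most $C\zeta^2$, and $\hat\varphi_2$ has root mean squared error at most $C\zeta$, at every argument.

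For $x\in I$ and $|u|\le T$, the true values in (8) lie in the clipping intervals. On those intervals the formulas for $\omega$ and $\omega_1$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz. Only $\omega_1$ involves $\varphi''$. Thus, with expectation over $\mathcal J_1$,

$$\mathbf E|\hat\omega(x,u)-\omega(x,u)|^2\le\Lambda\zeta^4,\qquad \mathbf E|\hat\omega_1(x,u)-\omega_1(x,u)|^2\le\Lambda\zeta^2. \tag{22}$$

Let $D=f_1-\tilde f_1$. By (14), the conditional mean of $R$ in a bin is within $C\bar\eta$ of $f_1$ throughout that bin, and its conditional variance is bounded. The bin count is binomial with mean at least $cn^{2/3}$. Therefore $\mathbf ED^2(x)\le C\bar\eta^2$ on $I$, and

$$\sup_I|D|\le2M,\qquad \Big(\int_ID^2\Big)^{1/2}=O_p(\bar\eta). \tag{23}$$

**Linearization.** For $x\in I$, $|u|\le T$ and every real $t$,

$$\varphi(x-u-t)\,|\omega(x,u+t)-\omega(x,u)-t\omega_1(x,u)|\le\Lambda t^2. \tag{24}$$

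For $|t|\le1$ this is Taylor's theorem, since $|\partial_u^2\omega|\le\Lambda$ when $|u|\le T+1$. For $|t|>1$, note that $\varphi(x-u-t)|\omega(x,u+t)|=|a(u+t)|/|I|\le C$. The other two terms contribute at most $\Lambda(1+|t|)$.

Now condition also on $\mathcal J_1$, and put $b_0=\mathbf E[\chi\hat\omega(X,\hat U)\tilde R]$ and $\xi=\mathbf E(GZ)$. By (9),

$$b-b_0-\xi^\top d=\mathbf E\int_I\chi\,\varphi(x-U)\big\{\omega(x,U)-\hat\omega(x,\hat U)-\hat\omega_1(x,\hat U)Z^\top d\big\}\{\Delta(Z)+D(x)\}\,dx .$$

Apply the Cauchy–Schwarz inequality with respect to $dx$ and the law of $Z$. By (23), the last factor has norm $O_p(\bar\eta)$. By (24), (22) and Fubini's theorem, the product of the other factors has norm $O_p\{\Lambda(r^2+\zeta^2+\zeta r)\}$. Hence

$$b-b_0-\xi^\top d=O_p(\Lambda\bar\eta\zeta^2). \tag{25}$$

Also $|\mathbf E(G\mid Z)|\le\Lambda\{|\Delta(Z)|+\int_I|D|\}$, so

$$\|\xi\|_2=\sup_{\|u\|_2=1}\mathbf E\{u^\top Z\,\mathbf E(G\mid Z)\}=O_p(\Lambda\bar\eta). \tag{26}$$

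**Accuracy of Step 2.** We have $\|G\|_{L_2}\le\Lambda_1=e^{C_1T^2}$, where $C_1$ depends only on $M$. Let $q=\lceil\log n\rceil$ and $G'=G\,\mathbf 1(|G|\le n\Lambda_1)$. With probability at least $1-1/n$, $G=G'$ throughout $\mathcal J_2$. Hölder's inequality gives

$$|\mathbf E(G-G')Z_j|\le\|G\|_{L_2}\|Z_j\|_{L_4}\,\mathbf P(G\ne G')^{1/4}\le C\Lambda_1n^{-1/2}.$$

For any set $S$ of at most $q$ coordinates, a $1/2$-net of the unit sphere gives $\mathbf P\{\|Z_S\|_2^2>C_2(q+t)\}\le e^{-t}$. Therefore

$$\sum_{j\in S}\mathbf E(G'Z_j)^2\le3C_2q\Lambda_1^2+n^2\Lambda_1^2\,\mathbf E(\|Z_S\|_2^2-3C_2q)_+\le4C_2q\Lambda_1^2 .$$

Thus fewer than $q$ coordinates have second moment above $4C_2\Lambda_1^2$, and none has second moment above $4C_2q\Lambda_1^2$.

Each block has size of order $\lambda^{-2}$. Its average of $G'Z_j$ lies within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails the corresponding bound with probability at most $(p\vee n)^{-2}$. For large $A$, a union bound shows that with high probability the vector of medians is $\xi+\xi'+\xi''$, where

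$$\|\xi'\|_\infty\le e^{AT^2}\lambda,\qquad \|\xi''\|_2\le\Lambda q\lambda\le\Lambda n^{-1/3}.$$

Here $\xi''$ carries the exceptional coordinates. Soft thresholding then gives

$$\|\hat\xi\|_2\le\|\xi+\xi''\|_2=O_p(\Lambda\bar\eta),\qquad \|\hat\xi-\xi-\xi''\|_\infty\le\Lambda\lambda. \tag{27}$$

**Steps 3 and 4.** Apply Lemma 1(ii) conditionally on $\hat\xi$. Together with (13), (26) and (27), it gives two bounds on the same quantity:

$$|(\Sigma\hat u-\xi)^\top d|\le(\|\Sigma\hat u\|_2+\|\xi\|_2)\|d\|_2=O_p(\Lambda\bar\eta r),$$

$$|(\Sigma\hat u-\xi)^\top d|\le(\|\Sigma\hat u-\hat\xi\|_\infty+\Lambda\lambda)\|d\|_1+\|\xi''\|_2\|d\|_2=O_p\{\Lambda(r^2+n^{-1/3})\}.$$

The two averages in (11) have conditional means $b_0$ and $\hat u^\top\Sigma d$, and conditional standard deviations $O_p(\Lambda n^{-1/2})$. Combining these facts with (25) yields

$$\hat b-b=O_p\big[\Lambda\{\bar\eta\zeta^2+r(r\wedge\eta)+n^{-1/3}\}\big].$$

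Finally, $\bar\eta\zeta^2\le C(\eta r^2+n^{-2/7})$, and $\eta r^2\le Mr(r\wedge\eta)$ when $r\le1$. ∎

# A Proofs

We use the von Bahr–Esseen inequality [27]: for independent centered variables $Y_i$ and $1\le q\le2$,

$$\mathbf E\Big|\sum_iY_i\Big|^q\le2\sum_i\mathbf E|Y_i|^q. \tag{28}$$

## A.1 Proof of Lemma 1

Write $\ell=\log(p\vee n)=n\lambda^2$.

**Part (i).** With high probability $\max_{t,j}|F_{tj}|\le C\ell$. Also

$$\mathbf P\{\max_t|e_t|>1/(C\ell\lambda)\}\le Cn\ell^4\lambda^4=C\ell^6/n\to0.$$

So with high probability, clipping $F_{tj}e_t$ at $\pm1/\lambda$ changes nothing. The clipped variables have bounded variance, and their means are at most $\lambda\mathbf E(F_je)^2\le C\lambda$ in absolute value. Bernstein's inequality and a union bound give $\|N^{-1}\sum_tF_te_t\|_\infty\le A\lambda/2$ with high probability.

On this event, comparing the Lasso objective at $\hat\beta$ and at $\beta$ shows that $u=\hat\beta-\beta$ satisfies

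$$\|u\|_1\le4\sqrt{s_0}\|u\|_2,\qquad N^{-1}\sum_t(u^\top F_t)^2\le3A\lambda\sqrt{s_0}\|u\|_2. \tag{29}$$

Let $\psi(x)=x^2\wedge C_3^2$. For a large constant $C_3$, every unit vector $u$ satisfies

$$\mathbf E\psi(u^\top F)\ge M^{-2}-\mathbf E(u^\top F)^4/C_3^2\ge M^{-2}/2.$$

The function $\psi$ is Lipschitz and $\psi(0)=0$. Symmetrization, contraction and the maximal inequality for sub-exponential averages give

$$\mathbf E\sup_{\|u\|_1\le4\sqrt{s_0}}\Big|N^{-1}\sum_t\psi(u^\top F_t)-\mathbf E\psi(u^\top F)\Big|\le C\sqrt{s_0}\,\lambda\to0.$$

With high probability, therefore, the quadratic form in (29) is at least $\|u\|_2^2/(4M^2)$. Both bounds follow.

**Part (ii).** It suffices to take $\|\xi\|_2=1$. The bound on $\|\hat u\|_2$ is immediate. Put $g_t=\Gamma u_t-\xi$ and $G_t=S_t-S_{t-1}$, and let $\mathbf E_{t-1}$ denote expectation given $F_1,\dots,F_{t-1}$. The choice of $u_t$ and the moment assumption give

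$$z_t^\top g_t\le-\|z_t\|_2+\|z_t\|_2=0,\qquad \mathbf E_{t-1}G_{tj}^2\le C,\qquad |\mathbf E_{t-1}G_{tj}-g_{tj}|\le C\lambda .$$

For $|x'|\le1$ we have $e^{x'}\le1+x'+x'^2$, and hence

$$\cosh(x+x')\le(1+x'^2)\cosh x+x'\sinh x.$$

Since $|\sinh|\le\cosh$, the potential $\Phi_t=\sum_j\cosh(\lambda S_{tj})$ satisfies

$$\mathbf E_{t-1}\Phi_t\le(1+C\lambda^2)\Phi_{t-1}+\lambda z_t^\top g_t\le e^{C\lambda^2}\Phi_{t-1}.$$

The same elementary inequality gives $\mathbf E_{t-1}\exp\{\pm\lambda(G_{tj}-g_{tj})\}\le e^{C\lambda^2}$. Iterating both bounds and applying Jensen's inequality, we get

$$\lambda\,\mathbf E\|S_N\|_\infty+\lambda\,\mathbf E\Big\|S_N-\sum_tg_t\Big\|_\infty\le2\log(4p+4)+CN\lambda^2\le CN\lambda^2.$$

As $\Gamma\hat u-\xi=N^{-1}\sum_tg_t$, the result follows. ∎

## A.2 Proof of Lemma 2

Condition on the training half. If $T=\infty$, then $\chi=1$ and (14) does not require $\hat\gamma$.

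Put $t_i=X_i-x_0$. By (14) and Chebyshev's inequality, for $0\le j\le3$,

$$\sum_{i\in\mathcal L}t_i^j=\frac n2h^{j+1}\Big[\pi_0\int_{-1}^1t^j\,dt+O_p\{h+(nh)^{-1/2}\}\Big].$$

It follows that $\bar X-x_0=O_p\{h^2+h(nh)^{-1/2}\}$ and

$$\sum_{\mathcal L}(X_i-\bar X)^2=\tfrac13nh^3\pi_0\{1+o_p(1)\}. \tag{30}$$

The weights satisfy $\sum w_i=0$, $\sum w_it_i=1$ and $\sum|w_i|t_i^2=O_p(h)$. Moreover

$$\sum w_it_i^2=O_p\{h^2+h(nh)^{-1/2}\}=o_p(v_n),$$

because $nh^7\to0$. Let $\mu=f_1+B$. By (14), $\mu''$ is bounded and varies by at most $\Omega(h)+Ch$ from $\mu''(x_0)$ on the window. Taylor's theorem gives

$$\sum w_i\mu(X_i)=\theta+b+O_p\{h\Omega(h)\}+o_p(v_n).$$

Let $\tilde e=R-\mu(X)$. On $I$ we have $\mathbf E(\chi\tilde e\mid X)=0$ and $\mathbf E(\chi\tilde e^2\mid X)\le C$. Thus $\sum_{\mathcal L}\tilde e_i=O_p(\sqrt{nh})$ and $\sum_{\mathcal L}t_i\tilde e_i=O_p(\sqrt{nh^3})$. By (30),

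$$\sum w_i\tilde e_i=\frac3{nh^3\pi_0}\sum_{\mathcal L}t_i\tilde e_i+o_p(v_n)=O_p(v_n). \tag{31}$$

This proves (i).

For (ii), we have $\mathbf P(\chi=0)\to0$, so $\sup|\pi_T-\pi|\to0$. By (C6) and Hölder's inequality,

$$\|\chi\Delta-\bar\Delta\|_{L_2}\le\|\Delta-\bar\Delta\|_{L_2}+\|(1-\chi)\bar\Delta\|_{L_2}=o_p(1).$$

Let $\bar B(x)=\mathbf E\{\bar\Delta(Z)\mid X=x\}$. By (6), $\sup_I|B-\bar B|=o_p(1)$. Now

$$\chi\tilde e-e=(\chi-1)\epsilon+(\chi\Delta-\bar\Delta)-\{\chi B(X)-\bar B(X)\}.$$

This has conditional mean zero given $X$. By (14), its conditional second moment is $o_p(1)$ uniformly on $I$. Hence

$$n^{-1}\mathbf E\{\kappa^2(X)(\chi\tilde e-e)^2\}=o_p(v_n^2). \tag{32}$$

Equations (31) and (32) give the first claim in (ii).

For the second claim, we have uniformly over $i\in\mathcal L$

$$w_i=2\kappa(X_i)/n+o_p\{(nh^2)^{-1}\},\qquad R_i-\bar R=\tilde e_i+o_p(1).$$

Also $\sum_{\mathcal L}(1+\tilde e_i^2)=O_p(nh)$. Therefore $\sum_{\mathcal L}\{w_i(R_i-\bar R)-2\kappa(X_i)\tilde e_i/n\}^2=o_p(v_n^2)$, and (32) completes the proof. ∎

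## A.3 Proof of Theorems 2 and 3

Theorem 3 follows from Lemma 2(i) and Theorem 1, since $\Omega(h)\le2M$.

In Theorem 2, the choice of $T$ gives $e^{CT^2}\varrho_n\to0$, so $\hat b-b=o_p(v_n)$ for both halves. Averaging Lemma 2(ii) over the halves gives the expansion in (15). Its summands are i.i.d. and centered.

By (C1), (C6) and (14), on $I$ we have $\mathbf E(e^2\mid X)\ge1/M$ and $\mathbf E(|e|^{2+\tau}\mid X)\le C$. Also $\mathbf E\kappa^2(X)\sim3/\{2h^3\pi(x_0)\}$. Hence $V\asymp v_n^2$ and

$$\frac{n\,\mathbf E|\kappa(X)e/n|^{2+\tau}}{V^{1+\tau/2}}=O\{(nh)^{-\tau/2}\}\to0.$$

Lyapunov's theorem gives the normal limit. The same bound and (28), with exponent $1+\tau/2$, give $\sum_i\kappa^2(X_i)e_i^2/(n^2V)\to1$ in probability. The second claim in Lemma 2(ii) then gives $\hat V/V\to1$ in probability. If $\hat f_2$ is consistent, take $\bar f_2=f_2$, so that $e=\epsilon$. ∎

## A.4 Proof of Theorem 4

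Let $a_1=c_1r$ and $a_2=c_1(r\wedge\eta)$, where $0<c_1\le1/2$ and $4c_1^2<1-2\nu$. Under $\mathbf P_0$, let $(X,y,Z)$ be standard Gaussian, so that $\theta=0$.

Let $u\in\mathbb R^p$ have $k$ entries equal to $k^{-1/2}$ and all others zero. Under $\mathbf P_u$, keep the standard Gaussian laws of $(X,y)$ and of $Z$, and make them jointly Gaussian with

$$\operatorname{Cov}(Z,X)=a_1u,\qquad \operatorname{Cov}(Z,y)=a_2u.$$

The normal equations give

$$\gamma=a_1u,\qquad \beta=\frac{a_2u}{1-a_1^2},\qquad \theta=\theta_1:=-\frac{a_1a_2}{1-a_1^2}.$$

The variances of $\delta$ and $\epsilon$ are $1-a_1^2$ and $1-a_2^2/(1-a_1^2)$. All these laws belong to $\mathcal G(k,\eta)$ for large $n$.

Put $\rho^2=a_1^2+a_2^2$ and $Y=(a_1X+a_2y)/\rho$. By Mehler's formula, the likelihood ratio of one observation is $\sum_{l\ge0}\rho^lH_l(Y)H_l(u^\top Z)$. By (16), the inner product under $\mathbf P_0$ of the ratios for $u$ and $u'$ is $(1-\rho^2u^\top u')^{-1}$.

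Let $\bar{\mathbf P}$ be the uniform mixture of the laws $\mathbf P_u^n$, and let $J$ be the overlap of two independent uniform supports. Sampling without replacement has smaller convex moments than sampling with replacement [18, Theorem 4], so $\mathbf Ee^{tJ}\le\{1+(k/p)(e^t-1)\}^k$. Since $2n\rho^2/k\le4c_1^2\log p$,

$$\int\Big(\frac{d\bar{\mathbf P}}{d\mathbf P_0^n}\Big)^2d\mathbf P_0^n=\mathbf E(1-\rho^2J/k)^{-n}\le\mathbf Ee^{2n\rho^2J/k}\le\exp(p^{2\nu-1+4c_1^2})\to1.$$

Thus the total variation distance between $\bar{\mathbf P}$ and $\mathbf P_0^n$ tends to zero.

The events $|\check\theta|<|\theta_1|/2$ and $|\check\theta-\theta_1|<|\theta_1|/2$ are disjoint, which proves (i). Under $\mathbf P_0^n$, an interval as in (ii) contains both $0$ and $\theta_1$ with probability at least $1-2\alpha-o(1)$, which proves (ii).

In (iii), the event $\{\check\theta\le0\}$ has probability $1/2+o(1)$ under $\mathbf P_0^n$. Under $\bar{\mathbf P}$ its probability is at least $\mathbf P\{N(0,1)\le c|\theta_1|/v_n\}-o(1)$. These are compatible only if $\theta_1=o(v_n)$, which is (4). ∎

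## A.5 Proof of Theorem 5

Condition on a training half satisfying (E2), so that $\|R\|_{L_4}\le C$. By (E1),

$$|\rho_{jj'}|\le1-M^{-2}\quad(j\ne j'),\qquad \sum_{j'}\rho_{jj'}^2\le M^4.$$

Put $\rho_*=1-M^{-2}/2$. We use $H_l'=\sqrt l\,H_{l-1}$ and Cramér's bound $|H_l(t)|\le2e^{t^2/4}$. These facts give

$$|\alpha_l|\le C\sqrt l,\qquad \|\Psi_l\iota-\iota\|_2\le C\rho_*^l,\qquad \|q_l\|_2\le C\rho_*^l. \tag{33}$$

In particular, the series (18) converges in $L_2$.

**Proof of (19).** Put $\Delta_0=f_1$, and expand $\Delta_j(w)=\sum_{l\geq0}c_{lj}H_l(w/\sigma_j)$. For $l\ge1$, (16) shows that the vector $(\mathbf E\{RH_l(W_j/\sigma_j)\})_j$ equals $\Psi_lc_l$. By (17), $\sum_{l\ge1}\|c_l\|_2^2\le C$. Again by (16),

$$B(x)=\mathbf E\Delta(Z)+\sum_{l\ge1}(\Psi_l\iota-\iota)^\top c_l\,H_l(x/\sigma_0).$$

By (33), this series and its derivative converge locally uniformly. Hence $b=\sum_{l\ge1}\alpha_l(\Psi_l\iota-\iota)^\top c_l$, while

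$$\operatorname{Cov}(R,Q)=\sum_{l\ge1}\alpha_lq_l^\top\Psi_lc_l=b+\alpha_1c_{10}+\alpha_2c_{20}.$$

The error $\epsilon$ and the Hermite terms of degree at least three are orthogonal to $(1,F)$. The projection of $R$ on $(1,F)$ is therefore $\sum_j\sum_{l\le2}c_{lj}H_l(W_j/\sigma_j)$. Its derivative in $W_0$ at $x_0$ is $\xi_0^\top\beta=\alpha_1c_{10}+\alpha_2c_{20}$. This proves (19), and it also shows that $\|\beta\|_0\le4s+2$.

**The covariance term.** With high probability, all sample correlations have error at most $A\lambda/2$, and $\max_j|\hat\sigma_j/\sigma_j-1|\le C\lambda$. On this event, for large $n$, the thresholded off-diagonal correlations satisfy

$$|\hat\rho_{jj'}-\rho_{jj'}|\le2A\lambda,\qquad |\hat\rho_{jj'}|\le\min(2|\rho_{jj'}|,\rho_*).$$

For $l\ge3$ it follows that

$$|\hat\rho_{jj'}^l-\rho_{jj'}^l|\le C\,l\rho_*^{l-3}\rho_{jj'}^2\,\lambda.$$

The operator norm of a symmetric matrix is at most its largest absolute row sum. Therefore $\|\hat\Psi_l-\Psi_l\|_{\rm op}\le Cl\rho_*^l\lambda$. All the required inverses exist, and $\|\hat q_l-q_l\|_2\le Cl\rho_*^l\lambda$.

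Cramér's bound also gives $|\hat\alpha_l-\alpha_l|\le Cl\lambda$. Setting $\hat q_l=0$ for $l>L$ and using (33), we obtain

$$\sum_{l\ge1}\|\hat\alpha_l\hat q_l-\alpha_lq_l\|_2^2\le C\lambda^2. \tag{34}$$

It remains to account for $\hat\sigma_j$ inside the polynomials. The operator $\mathcal Dg(t)=tg'(t)$ satisfies $\mathcal DH_l=lH_l+\sqrt{l(l-1)}H_{l-2}$. On polynomials of degree at most $L$, its norm in $L_2\{N(0,1)\}$ is thus at most $2L$. Since $g(a\,\cdot)=e^{(\log a)\mathcal D}g$ for $a>0$,

$$\|g(a\,\cdot)-g\|_{L_2}\le(e^{2L|\log a|}-1)\|g\|_{L_2}.$$

Apply this to each component of $\hat Q$, with $a=\sigma_j/\hat\sigma_j$. Together with (17), (33) and (34), it yields

$$\operatorname{Var}(\hat Q-Q)\le CL^2\lambda^2=o(n^{-1/2}).$$

Hence $\operatorname{Cov}(R,\hat Q-Q)=o(n^{-1/4})$. By Hölder's inequality, $\|R^\circ\hat Q^\circ\|_{L_{4/3}}\le C$. Inequality (28) with exponent $4/3$ now gives

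$$\operatorname{ave}_4(R^\circ\hat Q^\circ)=\operatorname{Cov}(R,Q)+O_p(n^{-1/4}). \tag{35}$$

**The projection term.** Up to ordering, $\Gamma=\operatorname{Cov}(F)$ is block diagonal. Its blocks are $\operatorname{Cov}(W)$ and twice the entrywise square of $\operatorname{Cov}(W)$. Its eigenvalues therefore lie in $[M^{-2},2M^2]$.

Each $u^\top F^\circ$ is a polynomial of degree two in Gaussian variables, so $\|u^\top F^\circ\|_{\psi_1}\le C\|u\|_2$. Moreover $\|\beta\|_2\le C$. The residual $R^\circ-\beta^\top F^\circ$ is uncorrelated with $F^\circ$ and has bounded fourth moment. Lemma 1 thus applies.

Given $\hat\beta$ and $\hat u$, the statistic

$$\xi_0^\top\hat\beta+\operatorname{ave}_4\{\hat u^\top F^\circ(R^\circ-\hat\beta^\top F^\circ)\}$$

has variance $O_p(1/n)$. Its mean differs from $\xi_0^\top\beta$ by

$$|(\Gamma\hat u-\xi_0)^\top(\beta-\hat\beta)|\le\|\Gamma\hat u-\xi_0\|_\infty\|\hat\beta-\beta\|_1=O_p(s\lambda^2).$$

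Combining this with (19) and (35) proves the theorem. ∎

## A.6 Proof of Lemma 3

We use [9, Theorem 1]: if the correlation matrix of a centered Gaussian vector $W$ has largest eigenvalue at most $q$, then

$$\mathbf E\prod_j\psi_j(W_j)\le\prod_j\{\mathbf E\psi_j^q(W_j)\}^{1/q}$$

for all nonnegative measurable $\psi_j$.

Take $q=M^2$, and let $Y=\sum_ju_j(W_j)$ have centered components bounded by $4M$. For $|t|\le1/(4Mq)$, this inequality and (17) give

$$\mathbf Ee^{tY}\le\exp\Big(qt^2\sum_j\mathbf Eu_j^2\Big)\le\exp(Ct^2\|Y\|_{L_2}^2).$$

Choosing $t=\pm c/(1+\|Y\|_{L_2})$ yields

$$\|Y\|_{L_4}\le C(1+\|Y\|_{L_2}). \tag{36}$$

Let $t_n=n^{-m/(2m+1)}$. Take a $t_n$-net of each $\mathcal F_j$, clipped to $[-M,M]$. Let $\mathcal N$ consist of the sums of one net element for $W_0$ and net elements for at most $s$ other coordinates. By (21),

$$\log|\mathcal N|\le Cs\{\log(p+1)+t_n^{-1/m}\}=o(n).$$

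Split the training half in two. Using paired differences in the first part, let $\hat g=\sum_j\hat g_j$ minimize the empirical mean of $(y^\circ-g^\circ)^2$ over $g\in\mathcal N$. Write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the corresponding empirical norm and inner product. Let $g^*$ be the true sum of components, and put $D_g=(g-g^*)^\circ$.

By (17), some $g^\dagger\in\mathcal N$ has $\|D_{g^\dagger}\|_{L_2}^2\le Cst_n^2\to0$. Given the covariates, the sub-Gaussian tail bound and a union bound show that with high probability

$$|\langle\epsilon^\circ,D_g\rangle_n|\le o(1)\,\|D_g\|_n\qquad\text{for all }g\in\mathcal N.$$

Comparing the objective at $\hat g$ and at $g^\dagger$ gives $\|D_{\hat g}\|_n=o_p(1)$.

Fix $a>0$. For each $g$ with $\|D_g\|_{L_2}\ge a$, the lower tail inequality for sums of nonnegative variables and (36) give

$$\mathbf P\big(\|D_g\|_n^2\le\tfrac12\|D_g\|_{L_2}^2\big)\le\exp\big(-cn\|D_g\|_{L_2}^4/\|D_g\|_{L_4}^4\big)\le e^{-c_an},$$

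with $c_a>0$. A union bound over $\mathcal N$ shows that $\|D_{\hat g}\|_{L_2}=o_p(1)$. By (17), the variance of $\sum_{j\ge1}\hat g_j(W_j)-f_2(Z)$ is then $o_p(1)$.

Set $\hat f_2=\sum_{j\ge1}\hat g_j+\hat c$, where $\hat c$ is the average of $y-\sum_{j\ge1}\hat g_j(W_j)$ over the second part. These summands have bounded conditional variance with high probability, and $\mathbf Ef_1(X)=0$. Hence $\mathbf E\Delta(Z)=O_p(n^{-1/2})$ and $\|\Delta\|_{L_2}=o_p(1)$. At most $2s$ components of $\Delta$ are nonconstant, and (36) bounds $\|\Delta\|_{L_4}$. The other moment conditions in (E2) follow directly from (E3). ∎

## A.7 Proof of Theorem 6

For (i), condition (C6) holds with $\bar f_2=f_2$. If $k\le s$, then (5) gives $r^2=o(v_n)$, and Theorem 2 applies. If $s<k$, then Theorem 5 gives $\check b-b=o_p(v_n)$. The argument of Appendix A.3 then applies with $T=\infty$.

For (ii), put $k'=\min\{k,s,\lceil n^{4/5}/\log p\rceil\}$ and $r'=\sqrt{k'}\lambda$. Then $r'\to0$ and $k'\le p^\nu$ with $\nu=4/(5c_0)<1/2$. The models in $\mathcal G(k',r')$ satisfy the assumptions of the theorem with the consistent initial estimator $\hat f_2=0$. By Theorem 4(iii), the normal limit along all sequences in this family forces $r'^2=o(n^{-1/5})$. By the definition of $k'$, this is (5). ∎
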